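\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{The minimax error of inpainting textures that meet along a curved edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Images often consist of regions that carry different textures and meet along curved edges. We determine how accurately such an image can be inpainted across a missing strip of width $2h$. Our model is a bounded image patch with one $C^2$ edge transversal to the strip. On each side of the edge, the image is a $C^2$ function plus at most $K$ plane waves, whose real frequencies need not be bounded, separated, or on a grid. For $K\le 1/h$ and deterministic noise of $L^2$ norm at most $\varepsilon\le1$, the minimax $L^2$ error on the central part of the patch is, up to absolute constants,
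$$\varepsilon+h^{3/2}+\frac{Kh^{3/2}}{\log\big(2+Kh^{3/2}/(\varepsilon+h^2)\big)}.$$
We also give an algorithm, built from convex programs, with error at most $7\varepsilon+CKh^{3/2}$. It does not know the edge, the frequencies, or the noise level. In the same range of $K$, no method with bounded noise amplification improves the term $Kh^{3/2}$ by more than a constant factor. The main tool is a construction of bounded annihilating filters on asymmetric windows.
\end{abstract}

\maketitle

\section{Introduction}

A typical image has both geometry and texture. In a photograph of a striped shirt in front of a brick wall, or in a seismic section with several families of layers, each texture fills a region and stops at its boundary. When a part of such an image is lost, an inpainting method has to continue the patterns and also the curve at which they meet. Many methods were designed for this task, for instance \cite{BVSO,CPT,ESQD}. Error bounds in terms of the size of the missing region were obtained in \cite{CK} for smooth images and for some classes of piecewise continuous images.

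For images with texture, the main theoretical approach is based on clustered sparsity. It was introduced for geometric separation in \cite{DK}, and applied to cartoon and texture in \cite{Ku} and to the inpainting of singularities in \cite{KKZ,GK,GLA}. Do, Levie and Kutyniok \cite{DLK} combined the two lines of work. They showed that $l_1$ minimization over a shearlet frame and a Gabor frame separates a straight step edge from a texture, and inpaints both across a strip. An extension to more components and to noise is given in \cite{Do}.

The model of \cite{DLK} has three restrictions. First, it is additive, so the same texture runs across the edge. Second, its frequencies lie on the lattice of the Gabor frame. Third, the image is filtered to one scale \emph{before} the strip is removed, and the strip shrinks with the scale. Such data cannot be obtained by filtering one damaged image. This leaves a basic question open. \emph{Given one noisy image with one missing strip, in which textures end at a curved edge, how small can the inpainting error be made?}

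We answer this question up to absolute constants, for edges that are transversal to the strip. Let $2h$ be the width of the strip and $K\le 1/h$ the number of frequencies on each side of the edge. Leaving the strip blank gives an $L^2$ error of order $h^{1/2}$. Without texture, a $C^2$ edge can move by about $h^2$ inside the strip, which forces an error of order $h^{3/2}$. With texture, the optimal error of a method with bounded noise amplification turns out to be
$$Kh^{3/2}.$$
The difficulties caused by texture and by geometry therefore multiply. The reason is that $K$ frequencies can produce contrast inside the strip and almost none within a distance of order $Kh$ around it. The edge is then invisible over a length $Kh$, and over this length it can move by $(Kh)^2$.

\subsection{Inpainting through annihilating filters}

Our method samples the image along straight chords with horizontal step $2h$, so that exactly one sample on each chord is missing. Suppose that a chord stays on one side of the edge, and has about $n$ samples before the missing one and $N\ge n$ after it. We show that the missing sample can be recovered stably once $(n+1)N\ge CK^2$. Thus the relevant quantity is the \emph{geometric mean} of the two lengths. This matches the geometry of $C^2$ edges: a point at distance $t$ from two candidate edges lies on a chord that avoids both, and whose two parts have geometric mean of order $\sqrt t$. Hence any two candidate edges can be tested against each other, except in bands of thickness $(Kh)^2$ around them.

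Several ingredients come from earlier work. Alternating between a prediction filter and the missing samples goes back to \cite{JVV}. Fitting a filter to the data by convex optimization is due to Juditsky and Nemirovski \cite{JN}. Ostrovskii \cite{Os} constructed bounded reproducing filters on symmetric windows from the Christoffel function, and also studied causal filters. His construction is the first step of our Lemma \ref{L:outer}. Related inequalities for exponential sums without a frequency gap appear in \cite{Na,Er,CKPS,Zh}. Our candidate edges are wedgelets \cite{Don}, and we select among them by the pairwise comparison principle of Goldenshluger and Lepski \cite{GL}. To the best of our knowledge, the filters for the whole range $(n+1)N\ge CK^2$ and the resulting inpainting rates are new.

\subsection{Our contribution}
Our results concern the class $\E_K$ of Definition \ref{D:class}, which consists of bounded patches with one transversal $C^2$ edge.
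\begin{itemize}
\item We determine the minimax inpainting error up to absolute constants, for all $K\le1/h$ and all noise levels $0\le\varepsilon\le1$ (Theorem \ref{T:minimax}).
\item We give an algorithm with error at most $7\varepsilon+CKh^{3/2}$ that only needs $K$ and $h$ (Theorem \ref{T:alg}). For $K\le 1/h$, it is optimal among methods with bounded noise amplification (Theorem \ref{T:stable}).
\item We prove recovery guarantees for exponential sums with real frequencies on asymmetric windows, with no logarithmic loss in the window size (Theorems \ref{T:one} and \ref{T:block}).
\end{itemize}
Unlike \cite{DLK}, we reconstruct the image but do not split it into components. In our model the components need not be identifiable.

\section{Inpainting approach on a line}

In this section we describe the one-dimensional procedure on which our method is built. Throughout the paper, $c$ and $C$ denote positive absolute constants that may change from line to line. The unit circle $\T$ carries normalized arc length, and $[i,j]$ denotes an interval of integers when it is used as an index set.

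\subsection{Filters}
A \emph{filter} is a Laurent polynomial $p(z)=\sum_kp_kz^k$. It acts on sequences by
$$(p\star v)(i)=\sum_kp_k\,v(i+k).$$
We have $(pp')\star v=p\star(p'\star v)$ and $\|p\star v\|_2\le\max_{\T}|p|\,\|v\|_2$. We write $\|p\|_2$ for the norm in $L^2(\T)$, which equals the $l_2$ norm of the coefficients.

\begin{Def}
A sequence $T$ on $\Z$ has \emph{order at most $K$} if $q\star T=0$ for a polynomial $q$ of degree $K$ with all its zeros on $\T$. A sequence $v$ on an interval is \emph{$(K,\delta)$-regular} if $v=a+T$ there, where $T$ has order at most $K$ and all second differences of $a$ have modulus at most $\delta$.
\end{Def}

For integers $0\le n\le N$ put $J=2(n+N)+1$, and define the compact convex set
$$\mathcal P(n,N)=\Big\{p=\sum_{k=-n}^Np_kz^k\ \Big|\ \|1-p\|_2\le\tfrac16,\quad |p(\zeta)|\le1\text{ whenever }\zeta^J=1\Big\}.$$
It contains $p=1$. Regarding a sequence $d$ on $[-2n,2N]$ as $J$-periodic and applying the discrete Fourier transform, we get
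\begin{equation}\label{E:contr}
\|p\star d\|_{l_2[-n,N]}\le\|d\|_{l_2[-2n,2N]}\quad\text{and}\quad\|p\|_2\le1,\qquad p\in\mathcal P(n,N).
\end{equation}

\subsection{The one-sample inpainting problem}
The task is to estimate $v(0)$ from noisy values of $v$ at the other points of $[-2n,2N]$. We use the following iteration.

\begin{tcolorbox}[colframe=white,colback=gray!10]
\textbf{Algorithm} \textsc{(Fill)}
\vskip 1.5mm
INPUT: values $y(k)$ for $k\in[-2n,2N]\setminus\{0\}$, and a number of steps $\nu$.
\vskip 1.5mm
COMPUTE: start with $c_0=0$. For $0\le t<\nu$, ext$\,$end $y$ to a sequence $y_t$ by $y_t(0)=c_t$, and set
$$p^{(t)}\in\operatorname*{arg\,min}_{p\in\mathcal P(n,N)}\|p\star y_t\|_{l_2[-n,N]},\qquad c_{t+1}=c_t-(p^{(t)}\star y_t)(0).$$
OUTPUT: $c_\nu$.
\end{tcolorbox}

Each step is a second-order cone program. The optimal residual $p^{(t)}\star y_t$ is unique by strict convexity. Hence the output is well defined, and by compactness of $\mathcal P(n,N)$ it depends continuously on $y$.

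\section{General inpainting theory on a line}

In this section we give recovery guarantees for sequences.

\subsection{Recovery guarantee through annihilating filters}
Algorithm \textsc{(Fill)} succeeds whenever some admissible filter nearly annihilates the signal. This filter is only used in the analysis.

\begin{Prop}\label{P:fill}
Let $y=v+e$ on $[-2n,2N]\setminus\{0\}$. If $\|p^*\star v\|_{l_2[-n,N]}\le\varrho$ for some $p^*\in\mathcal P(n,N)$, then
$$|c_\nu-v(0)|\le2^{-\nu}|v(0)|+\|e\|_2+3\varrho.$$
\end{Prop}

\begin{proof}
Fix $t$, and put $p=p^{(t)}$, $d=y_t-v$ and $w=p\star v$. By optimality and \eqref{E:contr},
$$\|w\|_{l_2[-n,N]}\le\|p\star y_t\|_{l_2[-n,N]}+\|d\|_2\le\|p^*\star y_t\|_{l_2[-n,N]}+\|d\|_2\le\varrho+2\|d\|_2.$$
Since filters commute, $w(0)=((1-p^*)\star w)(0)+(p\star(p^*\star v))(0)$. The Cauchy--Schwarz inequality gives $|w(0)|\le\frac16(\varrho+2\|d\|_2)+\varrho$. Moreover,
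$$c_{t+1}-v(0)=((1-p)\star d)(0)-w(0).$$
Therefore,
$$|c_{t+1}-v(0)|\le\tfrac12\|d\|_2+\tfrac76\varrho\le\tfrac12|c_t-v(0)|+\tfrac12\|e\|_2+\tfrac76\varrho,$$
and the claim follows by induction.
\end{proof}

\subsection{Recovery guarantees through the geometric mean}
The next two results are proved in Section \ref{S:filters}. The first treats one missing sample.

\begin{Th}\label{T:one}
There is an absolute constant $C_1$ with the following property. Let $K\ge1$, $0\le n\le N$ and $(n+1)N\ge C_1K^2$. If $v$ is $(K,\delta)$-regular on $[-2n,2N]$, then \textsc{(Fill)} applied to $y=v+e$ satisfies
$$|c_\nu-v(0)|\le2^{-\nu}|v(0)|+\|e\|_2+C\sqrt N\,\delta.$$
\end{Th}

The second is a stability estimate for a block of missing samples. It will be used when the noise is small.

\begin{Th}\label{T:block}
There is an absolute constant $C_2$ with the following property. Let $K,m\ge1$, $0\le n\le N$, $N\ge m+1$ and $(n+1)N\ge C_2K^2$. Let $I\subset[-n,2N]$ be an interval of at most $m$ integers that contains $0$. If $v$ is $(K,\delta)$-regular on $[-n,2N]$, then
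$$|v(0)|\le e^{Cm}\big(\|v\|_{l_2([-n,2N]\setminus I)}+\sqrt N\,\delta\big).$$
\end{Th}

\section{Mathematical models of texture and cartoon}

We now turn to images, and define the texture, the image patch and the missing part.

\subsection{Model of texture}
As in \cite{DLK}, a texture has few frequencies. We do not tie them to a lattice.

\begin{Def}
A \emph{texture of order at most $K$} is a function
$$\mathcal T(x)=\sum_jP_j(x)e^{2\pi i\,\omega_j\cdot x},\qquad\sum_j(1+\deg P_j)\le K,$$
where the $P_j$ are complex polynomials and $\omega_j\in\R^2$.
\end{Def}

In particular, every sum of $K$ plane waves is allowed. For $x,\xi\in\R^2$, the sequence $k\mapsto\mathcal T(x+k\xi)$ has order at most $K$, because it is annihilated by $\prod_j(z-e^{2\pi i\omega_j\cdot\xi})^{1+\deg P_j}$.

\subsection{The textured cartoon patch}
The image is defined on $\Omega=[-1,1]\times[-3,3]$, and we reconstruct it on the central part $\Omega_0=[-1,1]^2$.

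\begin{Def}\label{D:class}
For an integer $K\ge1$, the class $\E_K$ consists of all functions $f$ on $\Omega$ with $|f|\le1$ of the form
$$f=(a_++\mathcal T_+)\,\one_{\{x_2>E(x_1)\}}+(a_-+\mathcal T_-)\,\one_{\{x_2\le E(x_1)\}}.$$
Here $\mathcal T_\pm$ are textures of order at most $K$, the functions $a_\pm\in C^2(\Omega)$ have all second partial derivatives bounded by $1$, and $E\in C^2([-1,1])$ is real with $|E'|\le1$ and $|E''|\le1$.
\end{Def}

The case $\mathcal T_+=\mathcal T_-$ is the additive model of cartoon plus texture. We may always assume that $|E(0)|\le5$. Indeed, otherwise the edge misses $\Omega$, and $E$ can be replaced by one of the constants $\pm5$.

\subsection{The missing part}
Fix $0<h\le1/2$. The missing strip, the known part and the gap are
$$\mathcal M_h=\{x\in\R^2\mid-h\le x_1<h\},\qquad\Omega_h=\Omega\setminus\mathcal M_h,\qquad G_h=\Omega_0\cap\mathcal M_h.$$
We observe $y=f+e$ on $\Omega_h$, where $e\in L^2(\Omega_h)$ is arbitrary. A \emph{method} is any map $\mathcal A:L^2(\Omega_h)\to L^2(\Omega_0)$. The \emph{minimax error} is
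$$\mathcal R(K,h,\varepsilon)=\inf_{\mathcal A}\ \sup_{f\in\E_K}\ \sup_{\|e\|_2\le\varepsilon}\ \|\mathcal A(f|_{\Omega_h}+e)-f\|_{L^2(\Omega_0)}.$$

\section{Candidate edges and their chords}

In this section we choose the chords along which the image is sampled. We fix a length $\ell\in[h,1]$.

\subsection{Candidate edges}
A \emph{candidate} is a pair $H=(b,\theta)$ with $b\in\ell^2\Z$, $|b|\le5$ and $\theta\in\ell\Z$, $|\theta|\le1$. It stands for the line $x_2=b+\theta x_1$. We put $d_H(x)=x_2-b-\theta x_1$, and define two parabolic regions and a band by
$$V_H^\pm=\{x\in\Omega\mid\pm d_H(x)>x_1^2+2\ell^2\},\qquad\mathcal N_H=\{x\in G_h\mid|d_H(x)|\le5\ell^2\}.$$
The band has area at most $20h\ell^2$.

We call $H$ \emph{correct} for $f$ if $|b-E(0)|\le\ell^2$ and $|\theta-E'(0)|\le\ell$. Every $f\in\E_K$ has a correct candidate, and for such a candidate
$$|E(x_1)-b-\theta x_1|\le\ell^2+\ell|x_1|+\tfrac12x_1^2\le x_1^2+\tfrac32\ell^2.$$
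Consequently,
\begin{equation}\label{E:correct}
f=a_\pm+\mathcal T_\pm\quad\text{on }V_H^\pm,\qquad\text{if $H$ is correct for $f$.}
\end{equation}

\subsection{Chords common to two candidates}
For candidates $H=(b,\theta)$, $H'=(b',\theta')$ and signs $s,s'$, put $\sigma=\max\{|\theta-\theta'|,\ell\}$ and
\begin{equation}\label{E:xi}
\xi=\begin{cases}s\,\big(1,\ \max\{\theta,\theta'\}+\sigma\big)&\text{if }s=s',\\[1mm]
s\operatorname{sgn}(\theta'-\theta)\,\big(1,\ \tfrac12(\theta+\theta')\big)&\text{if }s\ne s',\end{cases}
\end{equation}
where $\operatorname{sgn}0=1$. Note that $\sigma\le2$, $|\xi_1|=1$ and $|\xi_2|\le3$.

\begin{Lemma}\label{L:chord}
Let $x\in G_h\setminus(\mathcal N_H\cup\mathcal N_{H'})$, and let $s,s'$ be the signs of $d_H(x),d_{H'}(x)$. Then
$$x+t\xi\in V_H^s\cap V_{H'}^{s'}\qquad\text{for}\quad-\frac{\ell^2}{4\sigma}\le t\le\frac\sigma4.$$
\end{Lemma}

\begin{proof}
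Since $|t|\le1/2$, the segment lies in $\Omega$. By \eqref{E:xi}, the functions $s\,d_H(x+t\xi)$ and $s'd_{H'}(x+t\xi)$ are affine in $t$. Their slopes lie in $[\sigma,2\sigma]$ if $s=s'$, and equal $|\theta-\theta'|/2$ otherwise. In both cases, each slope $\lambda$ satisfies $(\sigma-\ell)/2\le\lambda\le2\sigma$. As $|x_1|\le\ell$, it suffices to show that
$$5\ell^2+\lambda t\ge(\ell+|t|)^2+2\ell^2.$$
For $0\le t\le\sigma/4$ we have $\lambda t\ge2t^2-\ell t/2$, and the inequality follows from $t^2-\frac52\ell t+2\ell^2\ge0$. For $t<0$ we have $\lambda|t|\le\ell^2/2$ and $|t|\le\ell/4$, so it holds as well.
\end{proof}

The two parts of this parameter interval have geometric mean $\ell/4$, however different the two slopes are.

\section{Inpainting of textured cartoons}

In this section we present the algorithm and state our main results.

\subsection{The inpainting algorithm}
Fix an integer $C_0\ge16$ with $C_0^2\ge512\,C_1$.

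\begin{tcolorbox}[colframe=white,colback=gray!10]
\textbf{Algorithm} \textsc{(Inp-Chord)}
\vskip 1.5mm
INPUT: data $y\in L^2(\Omega_h)$, and the numbers $K$ and $h$.
\vskip 1.5mm
COMPUTE: put $\ell=C_0Kh$ and $\nu=\lceil\log_2(1/h)\rceil$. If $\ell>1$, set $w=0$. Otherwise proceed as follows.
\begin{enumerate}
\item For each pair of candidates $H,H'$, put $n=\lfloor\ell^2/(16h\sigma)\rfloor$ and $N=\lfloor\sigma/(16h)\rfloor$. Set $w_{H,H'}=0$ on $\mathcal N_H\cup\mathcal N_{H'}$. At every other $x\in G_h$, let $w_{H,H'}(x)$ be the output of \textsc{(Fill)} for the samples $y(x+2hk\xi)$, $k\in[-2n,2N]\setminus\{0\}$, with $\xi$ as in Lemma \ref{L:chord}.
\item Choose a candidate $\widehat H$ that minimizes
$$\operatorname{dis}(H)=\max_{H'}\|w_{H,H}-w_{H,H'}\|_{L^2(G_h)},$$
and set $w=w_{\widehat H,\widehat H}$.
\end{enumerate}
OUTPUT: the image $f^\star$ that equals $w$ on $G_h$ and $y$ on $\Omega_0\setminus G_h$.
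\end{tcolorbox}

\subsection{The inpainting theorems}
We begin with the guarantee for the algorithm.

\begin{Th}\label{T:alg}
Let $0<h\le1/2$, $K\ge1$, $f\in\E_K$ and $e\in L^2(\Omega_h)$. Then the output of \textsc{(Inp-Chord)} for the data $f|_{\Omega_h}+e$ satisfies
$$\|f^\star-f\|_{L^2(\Omega_0)}\le7\|e\|_2+CKh^{3/2}.$$
\end{Th}

The second term can only be reduced at an exponential cost in the first.

\begin{Th}\label{T:stable}
Let $0<h\le1/2$, $1\le K\le1/h$ and $A\ge1$. Suppose that a method satisfies
$$\|\mathcal A(f|_{\Omega_h}+e)-f\|_{L^2(\Omega_0)}\le A\|e\|_2+\beta\qquad\text{for all }f\in\E_K,\ e\in L^2(\Omega_h).$$
Then $\beta\ge cKh^{3/2}/\log(2+A)$.
\end{Th}

Our main result describes the minimax error at every noise level.

\begin{Th}\label{T:minimax}
For $0<h\le1/2$, $1\le K\le1/h$ and $0\le\varepsilon\le1$,
$$\mathcal R(K,h,\varepsilon)\asymp\varepsilon+h^{3/2}+\frac{Kh^{3/2}}{\log\Big(2+\dfrac{Kh^{3/2}}{\varepsilon+h^2}\Big)},$$
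with absolute implied constants. In particular, $\mathcal R(K,h,0)\asymp h^{3/2}\big(1+K/\log(1/h)\big)$.
\end{Th}

The proofs are given in Section \ref{S:proofs}. The upper bound in Theorem \ref{T:minimax} is attained by searching $\E_K$ for an image that is consistent with the data, and we do not claim that this search is efficient. In the range of Theorem \ref{T:minimax}, Algorithm \textsc{(Inp-Chord)} is within a factor $C\log(1/h)$ of the minimax error.

For a fixed window size, the hypotheses of \cite{DLK} force the product of the number of frequencies and the gap width to tend to zero. Theorems \ref{T:alg} and \ref{T:stable} show that the same product governs our model. For $K\le1/h$, the best method with bounded noise amplification reduces the trivial error $h^{1/2}$ by a factor of order exactly $Kh$.

\section{Extensions and future directions}

We record three direct consequences of Theorem \ref{T:alg} and its proof, followed by some open questions.
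\begin{enumerate}
\item \textbf{Several edges.} Suppose that a taller image belongs to $\E_K$, after translation, on each of $j$ consecutive windows $\Omega+(0,2i)$. The windows have bounded overlap. Running the algorithm in each of them gives an error of at most $C\|e\|_2+C\sqrt j\,Kh^{3/2}$ on the union of their central parts.
\item \textbf{Pixel images.} If $1/h$ is an integer, all steps $2h\xi$ lie in $h^2\Z^2$. The algorithm and the proof of Theorem \ref{T:alg} then apply to samples on this grid, with integrals replaced by normalized sums. The algorithm solves polynomially many (in $1/h$) convex programs, each of size $O(1/h)$.
\item \textbf{Windowed textures.} If $f$ is arbitrary and $f_0\in\E_K$, we may treat $f-f_0$ as noise. This adds at most $8\|f-f_0\|_{L^2(\Omega)}$ to the error. The textures of \cite{DLK} are trigonometric sums multiplied by a band-limited window. For a fixed window and a bounded sum, replacing the window by a Taylor polynomial of degree $O(\log(1/h))$ changes the texture by $O(h^2)$. Such textures are thus covered at the cost of a factor $O(\log(1/h))$ in $K$.
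\item \textbf{Open questions.} Our lower bounds use different textures on the two sides of the edge, so they do not determine the minimax error of the additive subclass. We also do not know the rate for edges smoother than $C^2$, or for junctions of edges.
\end{enumerate}

The remaining sections contain the proofs. Section \ref{S:filters} constructs the filters, and Section \ref{S:lower} constructs pairs of images that are hard to distinguish.

\section{Annihilating filters for texture}\label{S:filters}

In this section, $q$ is a polynomial of degree $K\ge1$ with all its zeros on $\T$. We prove Theorems \ref{T:one} and \ref{T:block}.

\subsection{An annihilator that is large inside the disc}
We factor the Christoffel filter of \cite{Os}, and estimate its outer factor by a Marcinkiewicz-type integral (cf.\ \cite[Chapter I]{St}).

\begin{Lemma}\label{L:outer}
Let $0<\eta\le1/2$ and $N\ge6K/\eta$. There is a polynomial $B$ of degree at most $N$ that is divisible by $q$, has no zeros in $|z|<1$, and satisfies $|B|\le1$ on $\T$. Moreover, $B$ can be chosen so that, for some set $Z\subset\T$ with $|Z|\le\eta$,
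\begin{equation}\label{E:outer}
\int_{\T\setminus Z}\log\frac1{|B(r\zeta)|}\,d\zeta\le C\Big(\frac KN+\frac{(1-r)K^2}{\eta N}\Big),\qquad0\le r<1.
\end{equation}
\end{Lemma}

\begin{proof}
Put $\mu=K/(N+1)$. Let $(\psi_j)$ be an orthonormal basis, in $L^2(\T)$, of the multiples of $q$ of degree at most $N$. This space has dimension $N+1-K$. Define
$$Q=\frac1{N+1}\sum_j|\psi_j|^2\quad\text{on }\T.$$
Evaluation at a point of $\T$ has norm $\sqrt{N+1}$ on the polynomials of degree at most $N$. Hence $0\le Q\le1$, and $\int(1-Q)=\mu$. The function $Q/|q|^2$ is a nonnegative trigonometric polynomial of degree at most $N-K$. By the Fej\'er--Riesz theorem, it equals $|B_1|^2$ for a polynomial $B_1$ of degree at most $N-K$ without zeros in $|z|<1$. We take $B=qB_1$, so that $|B|^2=Q$ on $\T$.

The function $U=-\log|B|$ is nonnegative, and it is the Poisson integral of its boundary values. For $|\alpha|\ge1$ and $\zeta\in\T$,
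$$|r\zeta-\alpha|^2-r|\zeta-\alpha|^2=(1-r)(|\alpha|^2-r)\ge0.$$
Applying this to each zero of $B$, we obtain
\begin{equation}\label{E:radial}
U(r\zeta)\le U(\zeta)+\tfrac N2\log\tfrac1r.
\end{equation}

The set $S=\{Q<1/2\}$ is a finite union of open arcs, and $|S|\le2\mu\le1/6$. Outside $S$ we have $U\le1-Q$, so $\int_{\T\setminus S}U\le\mu$. Let $I$ be a component of $S$, let $\zeta_I$ be one of its endpoints, and put $r_I=1-|I|$. Then $U(\zeta_I)\le1$, and the Poisson kernel at $r_I\zeta_I$ is at least $c/|I|$ on $I$. By \eqref{E:radial},
\begin{equation}\label{E:arc}
\int_IU\le C|I|\,U(r_I\zeta_I)\le C|I|\,(1+N|I|).
\end{equation}
Call $I$ \emph{long} if $|I|>1/N$. By \eqref{E:arc}, the boundary values of $U$ outside the long arcs have integral at most $C\mu$. Their Poisson integral therefore contributes at most $C\mu$ to \eqref{E:outer}.

It remains to treat the long arcs. Put $\lambda=\eta/(2\mu)\ge3$, and let $Z$ be the union of their concentric $\lambda$-fold dilates. Then $|Z|\le\eta$. The Poisson kernel satisfies
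$$\frac{1-r^2}{|r\zeta-\zeta'|^2}\le\frac{8(1-r)}{|\zeta-\zeta'|^2}.$$
For $\zeta'$ in a long arc $I$, its integral over $\zeta\notin Z$ is thus at most $C(1-r)/(\lambda|I|)$. By \eqref{E:arc}, the long arcs contribute at most
$$C\sum_IN|I|^2\,\frac{1-r}{\lambda|I|}\le C\,\frac{(1-r)N\mu^2}\eta\le C\,\frac{(1-r)K^2}{\eta N}.\qedhere$$
\end{proof}

\subsection{Filters on asymmetric windows}
Next, we remove the phase of $B$ with a short factor.

\begin{Lemma}\label{L:filter}
For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. If $0\le n\le N$ and $(n+1)N\ge C_\gamma K^2$, then there is a filter $p=\sum_{k=-n}^Np_kz^k$, divisible by $q$, with $\max_\T|p|\le1$ and $\|1-p\|_2\le\gamma$.
\end{Lemma}

\begin{proof}
The hypothesis gives $2N^2\ge C_\gamma K^2$. So Lemma \ref{L:outer} applies with $\eta=\gamma^2/8$ if $C_\gamma$ is large. Write $B=\sum_kB_kz^k$, and consider its Fej\'er mean
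$$\widetilde B(z)=\sum_{k=0}^n\Big(1-\frac k{n+1}\Big)B_kz^k.$$
Since the Fej\'er kernel is positive, $|\widetilde B|\le1$ on $\T$. Define $p=B\,\overline{\widetilde B}$ on $\T$. This filter has the required support, it is divisible by $q$, and $|p|\le1$. Its constant coefficient is
$$p_0=\sum_k\Big(1-\min\Big\{1,\frac k{n+1}\Big\}\Big)|B_k|^2.$$
Put $r=e^{-1/(n+1)}$. We use $\min\{1,t\}\le2(1-e^{-2t})$ for $t\ge0$, together with $\|B\|_2\le1$ and $1-|B|^2\le-2\log|B|$. With \eqref{E:outer}, this gives
$$1-p_0\le2\int_\T\big(1-|B(r\zeta)|^2\big)\,d\zeta\le2\eta+C\Big(\frac KN+\frac{K^2}{\eta(n+1)N}\Big).$$
For large $C_\gamma$ the right side is at most $\gamma^2/2$. Finally, $\|1-p\|_2^2=1-2p_0+\|p\|_2^2\le2(1-p_0)\le\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:one}]
Write $v=a+T$, where $q\star T=0$. We apply Lemma \ref{L:filter} twice, with $\gamma=1/12$. The first application is to $(1-z)^2$ with $n=0$. It gives a fixed polynomial $p'=(1-z)^2p''$, of some degree $N_0$. The second is to $q$, with the pair $(\lfloor n/2\rfloor,\lfloor N/2\rfloor)$, and it gives a filter $p$. If $C_1$ is large, the second application is allowed and $N\ge2N_0$.

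Now $p^*=pp'$ is supported in $[-n,N]$, it is bounded by $1$ on $\T$, and
$$\|1-p^*\|_2\le\|1-p\|_2+\|1-p'\|_2\le1/6.$$
Thus $p^*\in\mathcal P(n,N)$. Moreover, $p^*\star v=(pp'')\star((1-z)^2\star a)$ has norm at most $C\sqrt N\delta$ on $[-n,N]$. The claim follows from Proposition \ref{P:fill}.
\end{proof}

\subsection{A block of missing samples}
For a block we use the polynomial $B$ directly.

\begin{proof}[Proof of Theorem \ref{T:block}]
Write $v=a+T$, where $q\star T=0$. Take $B$ and $Z$ from Lemma \ref{L:outer} with $\eta=1/4$, which is possible for large $C_2$. Put $U=-\log|B|$ and $B^\circ=(1-z)^2B$. Let $i_1=\max I$ and
$$g(z)=\sum_{i\in I}v(i)z^{i_1-i}.$$
Then $\deg g<m$, $0\le i_1<m$ and $g_{i_1}=v(0)$.

The $j$th coefficient of $B^\circ g$ equals $(B^\circ\star\one_Iv)(i_1-j)$. At the positions in $[-n,i_1]$, the filter $B^\circ$ only involves indices in $[-n,2N]$, and there $B^\circ\star v=B\star((1-z)^2\star a)$. Let $F$ be the Taylor polynomial of $B^\circ g$ of degree $n+i_1$. Writing $\one_Iv=v-\one_{I^c}v$, we get
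$$\|F\|_2\le\varrho:=4\|v\|_{l_2([-n,2N]\setminus I)}+2\sqrt N\delta.$$
It remains to show that $|g_{i_1}|\le e^{Cm}\varrho$. We consider two cases.

\smallskip
Case 1: $n+1\le4m$. Then $K^2/N\le4m$, and \eqref{E:outer} with $r=0$ gives $U(0)\le Cm$. By Harnack's inequality, $|1/B^\circ|\le4e^{3U(0)}$ on $|z|=1/2$. Also $|F|\le2\varrho$ there. The functions $g$ and $F/B^\circ$ have the same Taylor coefficients up to index $i_1$. Cauchy's estimate gives $|g_{i_1}|\le2^{m+3}e^{3U(0)}\varrho$.

\smallskip
Case 2: $n+1>4m$. We may assume that $g\neq0$. Put $r=e^{-20m/(n+1)}$ and $g^\circ=(1-z)^2g$, so that $Bg^\circ=B^\circ g$ and $\deg g^\circ\le2m$. Splitting off the Taylor polynomial $F$, we obtain
\begin{equation}\label{E:up}
\|(Bg^\circ)(r\,\cdot)\|_2\le\varrho+r^{n+1}\|Bg^\circ\|_2\le\varrho+e^{-20m}\|g^\circ\|_2.
\end{equation}

We now bound the left side from below. Since $1-r\le20m/(n+1)$, the right side of \eqref{E:outer} is at most $m/2$ for large $C_2$. By Markov's inequality, $|B(r\zeta)|\ge e^{-2m}$ outside a set of measure at most $1/2$.

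For the polynomial $R(\zeta)=g^\circ(r\zeta)$, Jensen's formula and the bound $|\zeta-\alpha|\le2\max\{1,|\alpha|\}$ give
$$\int_\T\log\frac{\max_\T|R|}{|R|}\le2m\log2.$$
Hence $|R|\ge2^{-8m}\max_\T|R|$ outside a set of measure at most $1/4$. In addition,
$$\max_\T|R|\ge\|R\|_2\ge r^{2m}\|g^\circ\|_2\ge e^{-10m}\|g^\circ\|_2.$$
Therefore $|(Bg^\circ)(r\zeta)|\ge e^{-18m}\|g^\circ\|_2$ on a set of measure at least $1/4$. The left side of \eqref{E:up} is thus at least $\frac12e^{-18m}\|g^\circ\|_2\ge2e^{-20m}\|g^\circ\|_2$. It follows that $\|g^\circ\|_2\le e^{20m}\varrho$. Expanding $g=g^\circ/(1-z)^2$ gives $|g_{i_1}|\le m^2\|g^\circ\|_2$, which completes the proof.
\end{proof}

\section{Edges hidden by texture}\label{S:lower}

In this section we construct the pairs of images used in the lower bounds.

\subsection{A texture that is visible only in the gap}

\begin{Lemma}\label{L:contrast}
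Let $\Lambda\ge1$ be an integer and $512\Lambda\le K\le1/h$. Put $M=\lfloor K/(2\Lambda)\rfloor$ and $\ell=Mh/128$. Then $2h\le\ell\le1$ and $\ell\asymp Kh/\Lambda$. There is a trigonometric polynomial $D$ with at most $K$ frequencies such that $0\le D\le1$, $D(u)\ge3/4$ for $|u|\le h/8$, and
\begin{equation}\label{E:D}
|D(u)|+h|D'(u)|+h^2|D''(u)|\le Ce^{-\Lambda}\frac h{|u|},\qquad\frac h2\le|u|\le\ell.
\end{equation}
\end{Lemma}

\begin{proof}
The claims on $\ell$ follow from $M\ge256$. Put $\tau=h/2$ and
$$\varphi(u)=\frac{\sin(M\pi u/(2\ell))}{M\sin(\pi u/(2\ell))},\qquad\kappa=\int_{-\ell}^\ell\varphi^{2\Lambda},\qquad D(u)=\frac1\kappa\int_{u-\tau/2}^{u+\tau/2}\varphi^{2\Lambda}.$$
The functions $\varphi^{2\Lambda}$ and $D$ are $2\ell$-periodic, with at most $2\Lambda(M-1)+1\le K$ frequencies. Clearly $0\le D\le1$. Since $\ell/M=\tau/64$, we have
$$|\varphi(u)|\le\frac\tau{64\operatorname{dist}(u,2\ell\Z)},\qquad|\varphi'|\le\frac{32\pi}\tau.$$
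For $|u|\le\tau/(32\pi\sqrt\Lambda)$ we have $\varphi(u)\ge1-1/(6\Lambda)$, and so $\varphi(u)^{2\Lambda}\ge2/3$. Hence $\kappa\ge\tau/(128\sqrt\Lambda)$. For $|u|\le\tau/4$, it follows that
$$1-D(u)\le\frac2\kappa\int_{\tau/4}^\infty\Big(\frac\tau{64t}\Big)^{2\Lambda}dt\le64\sqrt\Lambda\,256^{-\Lambda}\le\frac14.$$
If $\tau\le|u|\le\ell$, then $|\varphi|\le\tau/(32|u|)$ on $[u-\tau/2,u+\tau/2]$. The left side of \eqref{E:D} is therefore at most $C\Lambda^{3/2}(\tau/(32|u|))^{2\Lambda-1}$, which implies \eqref{E:D}.
\end{proof}

\subsection{Two images with almost the same data}

\begin{Prop}\label{P:pairs}
Let $0<h\le1/2$ and $1\le K\le1/h$.
\begin{enumerate}
\item There are $f,f'\in\E_K$ that agree on $\Omega_h$ and satisfy $\|f-f'\|_{L^2(G_h)}\ge ch^{3/2}$.
\item For every integer $\Lambda\ge1$ there are $f,f'\in\E_K$ with
$$\|f-f'\|_{L^2(G_h)}\ge c\,\frac{Kh^{3/2}}\Lambda,\qquad\|f-f'\|_{L^2(\Omega_h)}\le Ce^{-\Lambda}\,\frac{Kh^{3/2}}\Lambda.$$
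\item If $h^2e^\Lambda$ exceeds a sufficiently large absolute constant, the images in \textup{(2)} can be chosen to agree on $\Omega_h$.
\end{enumerate}
\end{Prop}

\begin{proof}
For $0<\ell\le1$ let $E_\ell(u)=c_*\ell^2(1-4u^2/\ell^2)_+^3$. This is a $C^2$ function that vanishes for $|u|\ge\ell/2$. We fix $c_*>0$ so small that $|E_\ell|,|E_\ell'|,|E_\ell''|\le1$.

(1) Take $f=\one_{\{x_2\le0\}}$ and $f'=\one_{\{x_2\le E_{2h}(x_1)\}}$. They differ on a subset of $G_h$ of area comparable to $h^3$. This pair also proves (2) and (3) when $K<512\Lambda$, so we assume from now on that $K\ge512\Lambda$.

(2) With $D$ and $\ell$ from Lemma \ref{L:contrast}, take
$$f=D(x_1)\one_{\{x_2\le0\}},\qquad f'=D(x_1)\one_{\{x_2\le E_\ell(x_1)\}}.$$
For $|x_1|\le h/8$ we have $D\ge3/4$ and $E_\ell\ge c\ell^2$. Hence $\|f-f'\|_{L^2(G_h)}^2\ge ch\ell^2$. By \eqref{E:D},
$$\|f-f'\|_{L^2(\Omega_h)}^2\le C\ell^2e^{-2\Lambda}\int_h^\infty\frac{h^2}{u^2}\,du=Ce^{-2\Lambda}h\ell^2.$$
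It remains to recall that $\ell\asymp Kh/\Lambda$.

(3) Choose a smooth function $0\le\chi\le1$ that equals $1$ for $h\le|u|\le\ell/2$, vanishes for $|u|\le h/2$ and for $|u|\ge\ell$, and satisfies $h|\chi'|+h^2|\chi''|\le C$. By \eqref{E:D}, $|(\chi D)''|\le Ce^{-\Lambda}h^{-2}\le1$. So $a_-=-(\chi D)(x_1)$ is an admissible smooth part, and we may replace $D$ by $(1-\chi)D$ in both images. The new images agree on $\Omega_h$, and they are unchanged for $|x_1|\le h/8$.
\end{proof}

\section{Proofs of Theorems \ref{T:alg}, \ref{T:stable} and \ref{T:minimax}}\label{S:proofs}

We now combine the results of the previous sections.

\begin{proof}[Proof of Theorem \ref{T:alg}]
The error on the known part is at most $\|e\|_2$. If $\ell>1$, the error on $G_h$ is at most $2h^{1/2}\le2C_0Kh^{3/2}$. We may therefore assume that $\ell\le1$. For every pair of candidates we have $n\le N$ and $\sigma/(32h)\le N\le1/(8h)$. Thus
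$$(n+1)N\ge\frac{\ell^2}{512h^2}\ge C_1K^2.$$

Suppose that $H$ or $H'$ is correct for $f$, and let $x\in G_h\setminus(\mathcal N_H\cup\mathcal N_{H'})$. By Lemma \ref{L:chord} and \eqref{E:correct}, the sequence $k\mapsto f(x+2hk\xi)$ is $(K,64h^2)$-regular on $[-2n,2N]$. Only its sample at $k=0$ lies in $\mathcal M_h$. We extend $e$ by zero to $\R^2$. Theorem \ref{T:one} gives
$$|w_{H,H'}(x)-f(x)|\le Ch+\Big(\sum_k|e(x+2hk\xi)|^2\Big)^{1/2}.$$
For fixed $\xi$, the sets $\mathcal M_h+2hk\xi$, $k\in\Z$, are disjoint. For fixed $H,H'$, at most four vectors $\xi$ occur. On the two bands the error is at most $1$, and their total area is at most $40h\ell^2$. Integrating over $G_h$, we obtain
\begin{equation}\label{E:pair}
\|w_{H,H'}-f\|_{L^2(G_h)}\le\rho:=2\|e\|_2+CKh^{3/2}\qquad\text{if $H$ or $H'$ is correct.}
\end{equation}

Let $H^*$ be a correct candidate. By \eqref{E:pair}, $\operatorname{dis}(\widehat H)\le\operatorname{dis}(H^*)\le2\rho$. Applying \eqref{E:pair} once more, we conclude that
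$$\|w-f\|_{L^2(G_h)}\le\operatorname{dis}(\widehat H)+\|w_{\widehat H,H^*}-f\|_{L^2(G_h)}\le3\rho.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:stable}]
Let $f,f'$ be as in Proposition \ref{P:pairs}(2). The data $f|_{\Omega_h}$ arise from $f$ without noise, and from $f'$ with the noise $(f-f')|_{\Omega_h}$. Hence
$$\|f-f'\|_{L^2(G_h)}\le2\beta+A\|f-f'\|_{L^2(\Omega_h)},$$
and so $2\beta\ge(c-CAe^{-\Lambda})Kh^{3/2}/\Lambda$. The claim follows by taking $\Lambda=\lceil C'\log(2+A)\rceil$ with a large absolute constant $C'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:minimax}]
Put $X=Kh^{3/2}/(\varepsilon+h^2)$ and $L=\log(2+X)$.

\smallskip
\emph{Lower bound.} If $f,f'\in\E_K$ and $\|f-f'\|_{L^2(\Omega_h)}\le\varepsilon$, then the two images can produce the same data. Hence $\mathcal R\ge\frac12\|f-f'\|_{L^2(\Omega_0)}$. The constant images $0$ and $\varepsilon/4$ give $\mathcal R\ge\varepsilon/4$, and Proposition \ref{P:pairs}(1) gives $\mathcal R\ge ch^{3/2}$.

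Next, let $\Lambda=\lceil C'L\rceil$ with a large absolute constant $C'$. If $\varepsilon\ge h^2$, the pair in Proposition \ref{P:pairs}(2) satisfies
$$\|f-f'\|_{L^2(\Omega_h)}\le C(2+X)^{-C'}X\varepsilon\le\varepsilon.$$
If $\varepsilon<h^2$, then $X\ge\frac12h^{-1/2}$. So $h^2e^\Lambda\ge2^{C'-8}$, and Proposition \ref{P:pairs}(3) applies. In both cases, $\mathcal R\ge cKh^{3/2}/L$.

\smallskip
\emph{Upper bound.} We claim that for all $f,f'\in\E_K$ and all integers $m\ge1$,
\begin{equation}\label{E:mod}
\|f-f'\|_{L^2(G_h)}\le Ch^{3/2}\Big(1+\frac Km\Big)+e^{C_4m}\big(\|f-f'\|_{L^2(\Omega_h)}+h^2\big),
\end{equation}
where $C_4$ is an absolute constant. To prove this, put $\ell=C_3h(1+K/m)$, with a large absolute constant $C_3$. If $\ell>1$, the claim follows from $\|f-f'\|_{L^2(G_h)}\le4h^{1/2}$.

Otherwise, choose candidates $H$ and $H'$, for this value of $\ell$, that are correct for $f$ and $f'$ respectively. We sample with the finer step $\Delta=2h/m$, and put
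$$n=\Big\lfloor\frac{\ell^2}{16\sigma\Delta}\Big\rfloor,\qquad N=\Big\lfloor\frac\sigma{16\Delta}\Big\rfloor.$$
Note that $\ell/\Delta=C_3(m+K)/2$. For large $C_3$ we thus have $n\le N$, $N\ge m+1$ and $(n+1)N\ge C_2(2K)^2$.

Let $x\in G_h\setminus(\mathcal N_H\cup\mathcal N_{H'})$. By Lemma \ref{L:chord} and \eqref{E:correct}, the sequence $k\mapsto(f-f')(x+k\Delta\xi)$ is $(2K,32\Delta^2)$-regular on $[-n,2N]$. The indices with $x+k\Delta\xi\in\mathcal M_h$ form an interval of at most $m$ integers that contains $0$. Since $\sqrt N\Delta^2\le Ch^{3/2}$, Theorem \ref{T:block} gives
$$|(f-f')(x)|\le e^{Cm}\Big[\Big(\sum_k\big|\big(\one_{\Omega_h}(f-f')\big)(x+k\Delta\xi)\big|^2\Big)^{1/2}+h^{3/2}\Big].$$
For each of the at most four vectors $\xi$, the sets $\mathcal M_h+k\Delta\xi$ cover every point $m$ times. On the two bands, whose area is at most $40h\ell^2$, we use $|f-f'|\le2$. Integrating over $G_h$ proves \eqref{E:mod}.

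Now let the method return any $f'\in\E_K$ with $\|f'-y\|_{L^2(\Omega_h)}\le\varepsilon$. Such an image exists, since $f$ is one. Then $\|f-f'\|_{L^2(\Omega_h)}\le2\varepsilon$. We apply \eqref{E:mod} with $m=\lceil L/(2C_4)\rceil$, for which
$$e^{C_4m}\le C\sqrt{2+X}\le C\,\frac{2+X}L.$$
Since $L\ge\log2$ and $X(\varepsilon+h^2)=Kh^{3/2}$, we obtain
$$\|f-f'\|_{L^2(\Omega_0)}\le C\Big(\varepsilon+h^{3/2}+\frac{Kh^{3/2}}L\Big).$$
Finally, for $\varepsilon=0$ we have $h^{-1/2}\le X\le h^{-3/2}$, so $L\asymp\log(1/h)$. This gives the last assertion.
\end{proof}

\end{document}
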